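# The Phase Transition of Projected Estimation for Large-dimensional Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

This study determines how weak the factors of a matrix factor model may be before the projected estimator of Yu, He, Kong and Zhang breaks down. Existing guarantees start from an initial estimator that is correlated with the loadings. We show that this is unnecessary. Under Gaussian white noise, the initial principal components become asymptotically orthogonal to the loadings when a normalized strength $\theta$ falls to one. The projected estimator, computed from the same data, stays consistent until $1-\theta$ reaches the order $p_2^{-1/4}$. We derive its limit law in this window for any fixed numbers of factors. For one factor we prove that the recursive estimator is all-or-nothing, with an explicit success probability. Projecting on any fixed proportion of the eigenvectors lowers the threshold by a constant factor. For a class of correlated, possibly non-Gaussian errors, we solve the recursion at all steps and find that every additional step helps.

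## 1 Introduction

The matrix factor model of Wang, Liu and Chen (2019) describes a series of $p_1\times p_2$ tables by
$$X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T. \tag{1.1}$$
Chen and Fan (2023) estimate the loadings $R$ and $C$ by principal components. Yu, He, Kong and Zhang (2022) add one step: they multiply the data by an initial estimate $\hat C$ and take principal components again. For pervasive factors they prove faster rates, under a sufficient condition that includes consistency of $\hat C$. They leave the recursive version unanalysed and ask whether further steps bring any benefit.

Related work follows two lines. The first gives error bounds for iterated projection when the signal is strong enough for a good start (Zhang and Xia, 2018; Barigozzi et al., 2022; Han et al., 2024; Chen and Lam, 2024).

The second line finds exact thresholds. Take one factor, unit loading vectors $r,c$ and standard Gaussian errors, and put $\theta=\sum_tF_t^2/\sqrt{Tp_1p_2}$. The initial estimator has a Baik–Ben Arous–Péché (BBP) transition at $\theta=1$ (Ben Arous, Huang and Huang, 2023). For fixed $\theta>1$, one projection gives consistency (Feldman and Donoho, 2023; Lebeau, Chatelain and Couillet, 2025). These two papers are the closest to ours. With one column, the projected estimator is the recursive unfolding of Montanari and Richard (2014). In both lines, projection refines an estimator that already works.

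In this study we show that projection has a transition of its own, below that of principal components. The reason can be seen heuristically. Bloemendal et al. (2016) found that a subcritical spike still inflates the squared overlap of a leading eigenvector, to about $g^2/\{p_2(1-\theta)^2\}$ with $g$ standard normal. If the projected data behaved like a fresh sample, their normalized strength would be $\theta\sqrt{p_2}$ times this overlap. That product is of order one when $1-\theta\asymp p_2^{-1/4}$, a wider window than the BBP window $p_2^{-1/3}$.

The difficulty is that the sample is not fresh. In this regime $\hat c$ is almost entirely fitted to the same noise that it then filters. We prove that this dependence is harmless in the first projection. In later projections it creates a spurious outlying eigenvalue, which traps the recursion. For one factor and one projection column, the limiting squared overlaps are as follows, where $x=\lim p_2^{1/4}(1-\theta)$.

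| Strength | Initial | One projection | Later projections |
|---|---|---|---|
| Fixed $\theta>1$ (known) | $1-\theta^{-2}$ | $1$ | $1$ |
| $\theta\to1$, $x\le0$ | $0$ | $1$ | $1$ |
| $0<x<\infty$ | $0$ | random, explicit law | $1$ with probability $2\Phi(-x)$, otherwise $0$ |
| $x=\infty$ | $0$ | $0$ | $0$ |

The zeros in the last column are proved for logarithmically many steps, when $p_1$ and $p_2$ are within a factor of four.

Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Material.

We end with some notation. Vector and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The $j$-th largest eigenvalue and singular value are $\lambda_j$ and $\sigma_j$. Functions act on symmetric matrices through their eigenvalues. The standard normal distribution function is $\Phi$, and $c_0,c_1,\dots$ are positive constants. "With high probability" means with probability tending to one.

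## 2 Matrix factor model and projected estimators

### 2.1 Matrix factor model

We normalize $R^\top R=I_{k_1}$ and $C^\top C=I_{k_2}$, so that the strength is carried by $F_t$. With $N=Tp_1p_2$, define
$$\Theta=N^{-1/2}\sum_tF_t^\top F_t,\qquad \Psi_N(A)=N^{-1/2}\sum_tF_tAF_t^\top .$$
After rotating $C$, we may take $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_{k_2})$. Pervasive factors have $\theta_j\asymp\sqrt N$. The transition occurs at $\theta_j\asymp1$.

### 2.2 Projected estimation

**Algorithm 1** (Yu et al., 2022, with projection dimension $k_2\le K\le p_2$).

1. Let $\hat C$ contain the $K$ leading unit eigenvectors of $\hat M_2=\sum_tX_t^\top X_t$, and put $\hat P=\hat C\hat C^\top$.
2. Let $\tilde R$ contain the $k_1$ leading unit eigenvectors of $\tilde M_1=\sum_tX_t\hat PX_t^\top$.
3. For the recursion, repeatedly project on the latest estimate and re-estimate the other loading matrix, keeping $k_2$ or $k_1$ eigenvectors.

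Accuracy is measured by $\hat A=C^\top\hat PC$ and $\tilde A=R^\top\tilde R\tilde R^\top R$. Consistency means $\tilde A\to I$, and asymptotic orthogonality means $\tilde A\to0$. The strength that survives the projection is
$$B=\sqrt{p_2/K}\;\Psi_N(\hat A).$$

With one factor, we write $w_1=\tilde R,w_2,\dots$ for the successive estimates, and $w_0=\hat C$ when $K=1$. The target of $w_m$ is $q_m=c$ for even $m$ and $q_m=r$ for odd $m$. We put $\varrho_m=\langle w_m,q_m\rangle^2$.

## 3 Theoretical Results

### 3.1 Technical assumptions

**Assumption A. Dimensions and noise.** We have $n:=p_2\to\infty$, and $p_1/n$ and $T/n$ have positive finite limits. The errors $e_{t,ij}$ are independent standard normal variables.

**Assumption B. Weak factors.** The numbers $k_1,k_2$ are fixed and the $F_t$ are nonrandom. The maps $\Psi_N$ converge to a map $\Psi$, and each $\theta_j$ has a positive finite limit.

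The factorless case $k_1=k_2=0$ is allowed. Random factors independent of the noise can be handled by conditioning. The algorithm is scale invariant, so it does not need the noise variance.

### 3.2 Asymptotics on projection estimators

For $\gamma\ge0$, let
$$\psi_\gamma(\beta)=\frac{\beta^2-1}{\beta(\beta+\sqrt\gamma)}\ \text{ for }\beta>1,\qquad \psi_\gamma(\beta)=0\ \text{ for }0\le\beta\le1 .$$

**Theorem 3.1 (Reuse of the data).** *Under Assumptions A and B, for any sequence $K$, the probability space can be extended to carry a random scalar $\alpha$ and a copy $\{X_t^\circ\}$ of the data, independent of $\hat M_2$, such that*
$$\frac{\big\|\tilde M_1-\sum_tX_t^\circ\hat PX_t^{\circ\top}-\alpha I\big\|}{\sqrt{Tp_1K}}=O_p\big\{n^{-1/4}(1+\|B\|^{1/2})\big\}. \tag{3.1}$$
*If $B=O_p(1)$ and $p_1/(TK)\to\gamma$, then $\tilde A=\psi_\gamma(B)+o_p(1)$.*

Thus the first projection behaves as if it had a second sample of full size.

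**Theorem 3.2 (The critical window).** *Let Assumptions A and B hold, let $K$ be fixed, and put $\gamma=\lim p_1/(TK)$.*

1. *Suppose that $p_2^{1/4}(1-\theta_j)\to x_j\in(0,\infty]$ for every $j$. Let $D=\operatorname{diag}(1/x_j)$, and let $\mathcal W$ be a standard $k_2\times k_2$ Wishart matrix with $K$ degrees of freedom. Then $\sqrt{p_2}\,\hat A\xrightarrow{d}D\mathcal WD$, and*
$$\tilde A\xrightarrow{d}\psi_\gamma\big\{K^{-1/2}\Psi(D\mathcal WD)\big\}.$$
*With one factor, the limit is $\psi_\gamma\{\chi^2_K/(x^2\sqrt K)\}$.*
2. *With one factor, if $\limsup p_2^{1/4}(1-\theta)\le0$, then $\tilde A\xrightarrow{p}1$.*

Applying part 1 along subsequences shows that the condition in part 2 is also necessary for consistency.

**Remark 3.1.** Take $K=1$ and $\theta=1-p_2^{-0.28}$. By Lemma B.1, the initial estimator is within $o_p(1)$ of the vector that would be computed from the errors alone. Projecting on it nevertheless gives a consistent estimator.

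### 3.3 The recursive procedure

**Theorem 3.3 (All or nothing).** *Let Assumptions A and B hold with one factor, $K=1$ and $1/4\le\lim p_1/p_2\le4$. Suppose that $p_2^{1/4}(1-\theta)\to x\in(0,\infty]$, and let $\Omega_C=\{B>1\}$. There is a constant $c_0>0$ for which the following hold.*

1. *$\Pr(\Omega_C)\to2\Phi(-x)$.*
2. *On $\Omega_C$, $\ \sup_{m\ge2}(1-\varrho_m)=O_p(n^{-1/2})$.*
3. *Outside $\Omega_C$, $\ \max_{m\le c_0\log n}\varrho_m=O_p(n^{-1/2})$.*
4. *Let $\Omega_R$ be the corresponding event for the transposed data. Then $\Omega_R$ and $\Omega_C$ are asymptotically independent.*

The second projection turns partial recovery into consistency. Within the horizon of part 3, no later projection changes the outcome.

**Remark 3.2.** The recursion of Yu et al. (2022) updates both loadings simultaneously, so it interlaces the chains started from the two initial estimators. If exactly one of $\Omega_R,\Omega_C$ occurs, its estimate of $r$ alternates between a consistent vector and an asymptotically orthogonal one. For $p_1=p_2$ and $x=\Phi^{-1}(3/4)$, this has limiting probability $1/2$. Keeping the chain with the larger leading eigenvalue removes the oscillation.

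### 3.4 Large projections and detection of a factor

Let $\rho$ be the semicircle law on $[-2,2]$. For $0<\kappa<1$, define $u_\kappa$ by $\rho([u_\kappa,2])=\kappa$, and put
$$a(\theta,\kappa)=1-\int_{-2}^{u_\kappa}\frac{\rho(du)}{1+\theta^2-\theta u}.$$
Let $z_j$ be $\lambda_j(\tilde M_1)$, centered and scaled by the mean and standard deviation of all $p_1$ eigenvalues.

**Theorem 3.4 (Proportional projection).** *Let Assumptions A and B hold with $K/p_2\to\kappa\in(0,1)$. Put*
$$B_\kappa=\kappa^{-1/2}\Psi\big[\operatorname{diag}\{a(\lim\theta_j,\kappa)\}\big].$$
*Then $\tilde A\xrightarrow{p}\psi_0(B_\kappa)$. For fixed $j$, $z_j\xrightarrow{p}\beta_j+1/\beta_j$ if $j\le k_1$ and $\beta_j=\lambda_j(B_\kappa)>1$. Otherwise $z_j\xrightarrow{p}2$.*

**Corollary 3.1.** *Take one factor in Theorem 3.4. The equation $\theta a(\theta,\kappa)=\sqrt\kappa$ has a unique root $\theta_\kappa$, and $\theta_\kappa<1$ for every $\kappa\in(0,1)$. For $\kappa=1/4-1/(2\pi)\approx0.09$, we have $\theta_\kappa<0.82$. If $\theta_\kappa<\lim\theta<1$, the following hold.*

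1. *$\sup_{m\ge2}(1-\varrho_m)=O_p(n^{-1/2})$.*
2. *For small fixed $\epsilon>0$, rejecting the factorless model when $z_1>2+\epsilon$ has size tending to zero and power tending to one.*
3. *Consider any one of the row, column and vectorized second-moment matrices. A test that uses only its eigenvalues and has size tending to zero also has power tending to zero.*

For given dimensions and factor variance, $\theta$ is proportional to $\sqrt T$. Projecting on about nine percent of the eigenvectors therefore gives consistency with less than $68\%$ of the sample length at which principal components first acquire a nonvanishing overlap.

### 3.5 The recursive procedure under correlated errors

We now replace Assumptions A and B.

**Assumption C. Correlated errors.** There is one factor, $p_1=p_2=p\to\infty$, $T/p\to\infty$, and $F_t=\sqrt\ell f_t$ with $\ell$ nonrandom.

1. The vectors $r,c$ are uniform on the unit sphere, and $r,c,\{f_t\},\{E_t\}$ are mutually independent. Also $T^{-1}\sum_tf_t^2\xrightarrow{p}1$, and the matrix $(\mathbb Ef_sf_t)$ has bounded spectral norm.
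2. We have $\|T^{-1}\sum_tf_tE_t\|\xrightarrow{p}0$. For a nonrandom $\Sigma\succeq0$, uniformly over unit vectors,
$$T^{-1}\sum_t(u^\top E_tv)(u'^\top E_tv')=(u^\top\Sigma u')(v^\top\Sigma v')+o_p(1).$$
3. We have $\operatorname{tr}\Sigma=p$, $\lambda_1(\Sigma)\to s<\infty$ and $\limsup\lambda_2(\Sigma)<s$. Moreover $p^{-1}\sum_{j\ge2}\{s-\lambda_j(\Sigma)\}^{-1}\to h$ and $h\ell/p\to\vartheta\in(0,1)$.

Condition 2 permits serial dependence and non-Gaussian errors. For the Gaussian autoregressive errors simulated by Yu et al. (2022), it follows from the Hanson–Wright inequality and a net argument. Their design has $s=2$ and $h=1$.

Let $e$ be the leading eigenvector of $\Sigma$, and put $g_m=\sqrt p\,\langle q_m,e\rangle$. This sequence alternates between two independent, asymptotically standard normal values. Define
$$t_0=\vartheta,\qquad t_{m+1}=\frac{\vartheta\,g_m^2}{s(1-t_m)^2}, \tag{3.2}$$
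up to the time $\tau=\inf\{m:t_m\ge1\}$, which may be infinite.

**Theorem 3.5 (The recursion at all steps).** *Under Assumption C with $K=1$,*
$$\sup_{m<\tau}\varrho_m\xrightarrow{p}0,\qquad \sup_{m>\tau}(1-\varrho_m)\xrightarrow{p}0,$$
*where an empty supremum is zero. The limiting law of $\tau$ is obtained by taking $g_0,g_1$ independent standard normal in (3.2). It gives positive probability to each of $1,2,3,\dots$ and to $\infty$.*

Here the initial estimator is asymptotically orthogonal to the truth for every $\vartheta<1$, yet projection succeeds with positive probability throughout that range. Every step after the first strictly raises the limiting probability of consistent recovery. Even infinitely many steps leave it below one.

## 4 Conclusions and discussions

The projected estimator does not need an initial estimator with nonvanishing overlap. The benefit of iterating depends on the noise. Under white noise the outcome is settled after two projections, whereas under Assumption C every step counts.

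The white-noise results use Gaussian rotational invariance, and we do not prove universality. The recursion theorems concern one factor, and Theorem 3.3(3) does not cover more than $c_0\log n$ steps. Our thresholds describe Algorithm 1 and are not limits for all efficient methods. In tensor PCA, algorithms with larger polynomial running times reach smaller constants (Li, 2025).

# Supplementary Material

Each section gives the main argument and then the lemmas it uses. We repeatedly use that the singular values of a $p\times q$ standard Gaussian matrix, $p\le q$, lie within $\sqrt p+O_p(1)$ of $\sqrt q$ (Davidson and Szarek, 2001).

## A Proof of Theorem 3.1: reuse of the data

Put $d=Tp_1$ and $d'=d-k_2$. Arrange the data as the $p_2\times d$ matrix
$$X=(X_1^\top,\dots,X_T^\top)=C\Lambda Z^\top+E,\qquad\Lambda^2=\sqrt N\,\Theta .$$
Here $Z$ stacks the matrices $RF_t\Lambda^{-1}$, so $Z^\top Z=I$. Let $\Gamma=EZ$, $E_\perp=E(I-ZZ^\top)$ and $W=E_\perp E_\perp^\top$. Then $\Gamma$ is standard Gaussian, $W$ is an independent Wishart matrix with $d'$ degrees of freedom, and
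$$\hat M_2=(C\Lambda+\Gamma)(C\Lambda+\Gamma)^\top+W. \tag{A.1}$$

*Step 1: the copy.* We use the classical independence of a Gaussian matrix's Gram matrix and its orientation. Let $v$ be the first column of $\hat C$. In an orthonormal basis starting with $v$, write
$$W=\begin{pmatrix}\nu^2&b^\top\\ b&W_{22}\end{pmatrix},\qquad L=\begin{pmatrix}\nu&0\\ b/\nu&(W_{22}-bb^\top/\nu^2)^{1/2}\end{pmatrix}.$$
Then $LL^\top=W$ and $v^\top L=\nu v^\top$.

Put $O=L^{-1}E_\perp$. Right rotations fixing $Z$ preserve the law of $E$ and leave $(\Gamma,W)$ unchanged. Given $(\Gamma,W)$, the matrix $O$ is therefore uniform among matrices whose rows are orthonormal and orthogonal to $Z$.

Draw an independent copy $(\Gamma^\circ,W^\circ)$ of $(\Gamma,W)$, and form $L^\circ$ from $W^\circ$ using the same $v$. Set
$$X^\circ=(C\Lambda+\Gamma^\circ)Z^\top+L^\circ O .$$
Given $(\Gamma,W)$, this matrix has the unconditional law of $X$. It is thus independent of $\hat M_2$. Since $\|W/d-I\|=O_p(n^{-1/2})$, and likewise for $W^\circ$,
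$$\|L/\sqrt d-I\|+\|L^\circ/\sqrt d-I\|=O_p(n^{-1/2}). \tag{A.2}$$

*Step 2: the term $\Gamma$.* Let $P_0$ project onto the columns of $C\Lambda+\Gamma$. The singular values of this matrix are of order $n^{3/4}$, and $(C\Lambda+\Gamma)^\top\Gamma=O_p(n)$. Hence $\|P_0\Gamma\|_F=O_p(n^{1/4})$.

Given $\Gamma$, the law of $\hat P$ is invariant under rotations fixing the range of $P_0$ pointwise. Therefore
$$\mathbb E\{(I-P_0)\hat P(I-P_0)\mid\Gamma\}\preceq\frac{K}{p_2-k_2}I.$$
Together these give
$$\|\hat C^\top\Gamma\|_F=O_p(n^{1/4}+\sqrt K). \tag{A.3}$$
By independence, $\|\hat C^\top\Gamma^\circ\|_F=O_p(\sqrt K)$.

*Step 3: comparison.* For a $K\times d$ matrix $A=(A_1^\top,\dots,A_T^\top)$, write $[A]=(A_1,\dots,A_T)$. Then $\tilde M_1=(S+J+Q)(S+J+Q)^\top$, where
$$S=[\hat C^\top C\Lambda Z^\top],\qquad J=[\hat C^\top\Gamma Z^\top],\qquad Q=[\hat C^\top LO].$$
The copy has the same decomposition with $S,J^\circ,Q^\circ$. Put $\omega=\sqrt{Tp_1K}\asymp n\sqrt K$. We have $SS^\top=\omega RBR^\top$, and Step 2 gives $\|J\|+\|J^\circ\|=O_p(n^{-1/4}\sqrt\omega)$.

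The matrices $S,J,J^\circ$ have rank at most $k_1$ and are independent of $O$. Let $\Pi$ project onto the sum of their row spaces. By (A.2) and Lemma A.1(1),
$$\|Q\Pi\|+\|Q^\circ\Pi\|=O_p(\sqrt n),\qquad\|(Q-Q^\circ)\Pi\|=O_p(1).$$
Expand the difference of the two Gram matrices. Apart from $QQ^\top-Q^\circ Q^{\circ\top}$, these bounds show that it is $O_p\{n^{-1/4}\omega(1+\|B\|^{1/2})\}$.

The remaining term has the quadratic form in Lemma A.1(2), with $\Delta=L^\top\hat PL-L^{\circ\top}\hat PL^\circ$. This matrix is independent of $O$, has rank at most $2K$, and has norm $O_p(dn^{-1/2})$. So the remaining term is a scalar matrix plus $O_p(n^{-1/2}\omega)$. This proves (3.1).

Finally, $[\hat C^\top X^\circ]$ equals $S$ plus an independent standard Gaussian $p_1\times TK$ matrix. Lemma A.2(3) gives the last assertion. ∎

**Lemma A.1.** *Let the $K\times p_2$ matrix $A$, the unit vector $w$ and the symmetric matrix $\Delta$ of rank at most $2K$ be nonrandom.*

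1. *$\mathbb E\|[AO]w\|^2\le p_1\|A\|^2/d'$.*
2. *With high probability, for all unit $u\in\mathbb R^{p_1}$,*
$$\big|\operatorname{tr}\{\Delta O(I_T\otimes uu^\top)O^\top\}-T\operatorname{tr}\Delta/d'\big|\le c_1\omega\|\Delta\|/d .$$

*Proof.* Each coordinate of $[AO]w$ is $\langle O,M\rangle$ for some $M$ with $\|M\|_F\le\|A\|$. Also $\mathbb E\langle O,M\rangle^2\le\|M\|_F^2/d'$. This gives part 1.

For part 2, splitting $\Delta$ into positive and negative parts lets us assume $\Delta\succeq0$. The function $\phi(O)=\|\Delta^{1/2}O(I_T\otimes u)\|_F$ is $\|\Delta\|^{1/2}$-Lipschitz, and
$$\mathbb E\phi^2=(T-k_u)\operatorname{tr}\Delta/d'\quad\text{for some }0\le k_u\le k_2.$$
A 1-Lipschitz function of a Haar rotation in dimension $d'$ deviates from its mean by $t$ with probability at most $2e^{-c_2d't^2}$ (Meckes, 2019, Theorem 5.17). Hence
$$|\phi-(\mathbb E\phi^2)^{1/2}|\le c_3(p_1\|\Delta\|/d)^{1/2}$$
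outside an event of probability $2e^{-4p_1}$. Since $\operatorname{tr}\Delta\le2K\|\Delta\|$ and $p_1+K=O(\omega)$, the bound follows for this $u$. A union bound over a $1/4$-net of $9^{p_1}$ points completes the proof. ∎

The next lemma is the standard spiked-matrix calculation (Benaych-Georges and Nadakuditi, 2012). We give a proof that covers long matrices and small perturbations. Let $\mathsf s(z)$ solve $\mathsf s+1/\mathsf s=z$ with $|\mathsf s|<1$. Let $\nu_\beta$ be the probability measure with
$$\int\frac{\nu_\beta(du)}{z-u}=\frac{\mathsf s}{(1+\sqrt\gamma\,\mathsf s)(1-\beta\mathsf s)} .$$

**Lemma A.2.** *Let $Y=US+G$, where $G$ is $p\times q$ standard Gaussian, $U$ is nonrandom with $k$ orthonormal columns, and $S$ is independent of $G$. Suppose that $k$ is fixed, $p\to\infty$, $p/q\to\gamma\in[0,\infty)$ and $B=SS^\top/\sqrt{pq}=O_p(1)$. Let the symmetric matrix $\tilde H$ equal $\{YY^\top-(p+q)I\}/\sqrt{pq}$ up to $o_p(1)$ in norm.*

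1. *For bounded continuous $\varphi$, $U^\top\varphi(\tilde H)U=\bar\varphi(B)+o_p(1)$, where $\bar\varphi(\beta)=\int\varphi\,d\nu_\beta$.*
2. *For fixed $j$, $\lambda_j(\tilde H)=\beta_j+1/\beta_j+o_p(1)$, where $\beta_j=\max\{1,\lambda_j(B)\}$ for $j\le k$ and $\beta_j=1$ otherwise.*
3. *If $P$ projects onto a fixed number $k'\ge k$ of leading eigenvectors of $\tilde H$, then $U^\top PU=\psi_\gamma(B)+o_p(1)$.*

*Proof.* Parts 1 and 2 are unaffected by the $o_p(1)$ term, so we drop it. By conditioning and passing to subsequences, we may take $B$ nonrandom and convergent.

As in (A.1), $\tilde H=H+VV^\top$, where $H$ is a centered and scaled Wishart matrix independent of $V$, and
$$U^\top V=B^{1/2}+o_p(1),\qquad V^\top V=B+\sqrt\gamma I+o_p(1).$$
The Marchenko–Pastur law, or Bai and Yin (1988) if $\gamma=0$, gives $p^{-1}\operatorname{tr}(z-H)^{-1}\to\mathsf g:=\mathsf s/(1+\sqrt\gamma\,\mathsf s)$. Also $\lambda_j(H)\to2$ for fixed $j$. Since $H$ has Haar eigenvectors, the Woodbury identity gives
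$$U^\top(z-\tilde H)^{-1}U\to\mathsf gI+\mathsf g^2B\{I-\mathsf g(B+\sqrt\gamma I)\}^{-1}=\mathsf g\,(I-\mathsf sB)^{-1}.$$
This proves part 1.

For real $z>\lambda_1(H)$, the number of eigenvalues of $\tilde H$ above $z$ equals the number of eigenvalues of $V^\top(z-H)^{-1}V$ above one. In the limit this counts the $j$ with $\lambda_j(B)\mathsf s(z)>1$. This proves part 2.

The measure $\nu_\beta$ has no atom at $2$. Its mass on $(2,\infty)$ is zero for $\beta\le1$, and for $\beta>1$ it is the residue $\psi_\gamma(\beta)$ at $\beta+1/\beta$. By part 2, with high probability
$$1\{\tilde H>2+\epsilon\}\preceq P\preceq1\{\tilde H>2-\epsilon\}.$$
Apply part 1 and let $\epsilon\downarrow0$ to obtain part 3. ∎

## B Proof of Theorem 3.2: the critical window

Write $p=p_2$, and put
$$H=\frac{W-(p+d')I}{\sqrt{pd'}},\qquad V=\frac{C\Lambda+\Gamma}{(pd')^{1/4}}.$$
Let $(\mu_i,e_i)$ be the eigenpairs of $H$ in decreasing order. By (A.1), the columns $\hat e_i$ of $\hat C$ are the leading eigenvectors of $H+VV^\top$. Direct calculation, independence and (A.3) give, in turn,
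$$V^\top V=\Theta+O_p(p^{-1/2}),\qquad V^\top e_i=\Theta^{1/2}C^\top e_i+o_p(p^{-1/2}),$$
$$V^\top\hat e_i=\Theta^{1/2}C^\top\hat e_i+O_p(p^{-1/2}). \tag{B.1}$$

*Part 1.* Here $p^{-1/4}(I-V^\top V)^{-1}\xrightarrow{p}D$. Lemma B.1 therefore gives
$$p^{1/4}C^\top\hat e_i=D\sqrt p\,C^\top e_i+o_p(1). \tag{B.2}$$
The $e_i$ form a Haar frame, so $\sqrt p\,\hat A\xrightarrow{d}D\mathcal WD$. Now apply Theorem 3.1.

*Part 2.* Fix $x>0$. With high probability $\|V\|^2>1-xp^{-1/4}$. Let $V'$ be $V$ shortened to this squared length, and let $P'$ be the leading rank-$K$ projector of $H+V'V'^\top$. Adding the variational inequalities that define $\hat P$ and $P'$ gives $\|\hat PV\|\ge\|P'V\|$.

By Lemma B.1, $\sqrt p\,\|P'V'\|^2\xrightarrow{d}\chi_K^2/x^2$. Since $x$ is arbitrary, (B.1) shows that $B\xrightarrow{p}\infty$. By (3.1) and the Gaussian singular value bounds, $\tilde M_1/\omega$ is a scalar matrix plus $Brr^\top+O_p(1+\sqrt B)$. The Davis–Kahan theorem gives $\tilde A\xrightarrow{p}1$. ∎

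The following lemma is a joint, pathwise form of the subcritical eigenvector law of Bloemendal et al. (2016).

**Lemma B.1.** *Let $V$ have a fixed number of columns, be independent of $H$, and satisfy $\|V\|^2\le1-p^{-3/10}$ with high probability. For fixed $i$, the $i$-th eigenvector $\hat e_i$ of $H+VV^\top$, suitably signed, satisfies*
$$\|\hat e_i-e_i\|=o_p(1),\qquad(I-V^\top V)V^\top\hat e_i=V^\top e_i+o_p(p^{-1/2}).$$

*Proof.* Put $\epsilon=10^{-3}$ and $\delta=p^{-2/3-\epsilon}$. Let $\bar\mu_j$ be the upper $j/p$ quantile of the Marchenko–Pastur law with ratio $p/d'$, scaled like $H$. Then $2-\bar\mu_j\asymp(j/p)^{2/3}$. The integral of $(2-u)^{-1}$ under this law is $(1+\sqrt{p/d'})^{-1}=1+O(p^{-1/2})$.

We use two published facts, both valid for $d'\asymp p^2$.

- With high probability, $\max_j|\mu_j-\bar\mu_j|\le p^{-2/3+\epsilon}$ (Bloemendal et al., 2014, Theorem 2.10).
- Any fixed number of the variables $p^{2/3}(\mu_j-2)$ converge jointly in law to almost surely distinct limits (Ramírez, Rider and Virág, 2011, Theorem 1.4).

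By the second fact, with high probability $|\mu_i-\mu_j|>2\delta$ for all $j\ne i$. Use this for $j\le p^{3\epsilon}$. For larger $j$, use $\mu_i-\mu_j=(2-\bar\mu_j)\{1+O(p^\epsilon j^{-2/3})\}$. We obtain
$$\frac1p\sum_{j\ne i}\frac1{\mu_i-\mu_j}=1+O_p(p^{-1/3+4\epsilon}),\qquad\sum_{j\ne i}\frac1{(\mu_i-\mu_j)^2}=O_p(p^{4/3+5\epsilon}).$$

Let $G(z)=\sum_{j\ne i}e_je_j^\top/(z-\mu_j)$. Given $V$ and the eigenvalues, $V^\top G(\mu_i)V$ has mean $p^{-1}\operatorname{tr}G(\mu_i)\,V^\top V$. Its entries have variance $O(\|G(\mu_i)\|_F^2/p^2)$. For $|z-\mu_i|\le\delta$, we also have
$$\|G(z)V\|_F\le2\|G(\mu_i)V\|_F,\qquad\|V^\top\{G(z)-G(\mu_i)\}V\|\le2\delta\|G(\mu_i)V\|_F^2 .$$
Thus, uniformly on this interval,
$$V^\top G(z)V=V^\top V+O_p(p^{-1/3+4\epsilon}),\qquad\|G(z)V\|_F^2=O_p(p^{1/3+5\epsilon}).$$

Since $\|V^\top e_i\|^2/\delta=O_p(p^{-1/3+\epsilon})$, with high probability $V^\top(z-H)^{-1}V\prec I$ at $z=\mu_i\pm\delta$. No eigenvalue of $H+tVV^\top$ then crosses these two points for $0\le t\le1$. So the $i$-th perturbed eigenvalue $z$ lies between them.

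Put $y=V^\top\hat e_i$. The eigenvalue equation gives $\hat e_i=\alpha e_i+G(z)Vy$, with $0\le\alpha\le1$ after choosing the sign. Hence
$$\{I-V^\top V+O_p(p^{-1/3+4\epsilon})\}\,y=\alpha V^\top e_i .$$
It follows that $\|y\|=O_p(p^{-1/5})$, so $\|G(z)Vy\|=o_p(1)$ and $\alpha\to1$. The error term in the display contributes $O_p(p^{-8/15+4\epsilon})=o_p(p^{-1/2})$. ∎

## C Proof of Theorem 3.3: all or nothing

Write the data as a tensor $\mathcal X=\lambda\,r\otimes c\otimes f+\mathcal E$, with $\|f\|=1$ and $\lambda^2=\theta\sqrt N$. By orthogonal invariance, we may take $r,c,f$ independent and uniform on their spheres.

For a tensor $\mathcal T$, let $\mathcal T[w]$ be its contraction with $w$ in the row or column mode, with time as the column index. Put $\|\mathcal T\|=\sup_{\|w\|=1}\|\mathcal T[w]\|$, which is the same for both modes. Then $w_{m+1}$ is the leading left singular vector of $\mathcal X[w_m]$, and $\|\mathcal X[w_m]\|$ is nondecreasing in $m$.

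*Parts 1 and 2.* By (B.2), $B\xrightarrow{d}\chi_1^2/x^2$, which proves part 1. The limit has no atom at one. For parts 2 and 3 it thus suffices to work on $\{B\ge1+\eta\}$ and $\{B\le1-\eta\}$, for arbitrary fixed $\eta>0$.

On the first event, Theorem 3.1 bounds $\varrho_1$ away from zero with high probability. The elementary singular vector perturbation bound gives
$$1-\varrho_{m+1}\le\frac{4\|\mathcal E\|^2}{\lambda^2\varrho_m}. \tag{C.1}$$
Lemma C.1 gives $\|\mathcal E\|^2=O_p(n)$, and part 2 follows by induction.

*Part 4.* Let $e^C$ be the leading eigenvector of $\sum_tE_t^\top E_t=W+\Gamma\Gamma^\top$. Lemma B.1 with $V=\Gamma/(pd')^{1/4}$ gives $\|e^C-e_1\|=o_p(1)$. The pair $(e^C,e_1)$ is independent of $c$, so (B.2) yields
$$B=p_2\langle c,e^C\rangle^2/x^2+o_p(1).$$
The transposed data satisfy the same relation with $\langle r,e^R\rangle$, where $e^R$ depends only on $\mathcal E$. Given $\mathcal E$, the two inner products are independent and have fixed laws. This proves part 4.

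*Part 3.* We work on $\{B\le1-\eta\}$. We build a reference tensor that contains the first projected matrix but reveals almost nothing about $r$, $f$ or the remaining part of $c$. We then show that the recursion stays near a small set of vectors determined by that tensor.

*Step 1: the reference tensor.* We use the notation of Section A, giving $v=w_0$ an independent random sign. Put
$$\bar P=I-vv^\top,\qquad\bar c=\bar Pc,\qquad\bar\Gamma=\bar P\Gamma,\qquad G=L^\circ O.$$
The triple $(c,\Gamma,W)$ is rotation invariant and independent of $(r,f,G)$. Given $(r,f)$, the rows of $G$ are independent standard Gaussian vectors in $Z^\perp$.

Let $\mathcal A$ be the $\sigma$-field generated by $v$, $\nu$ and the inner products among $v,c,\Gamma$. Given $\mathcal A$, the pair $(\bar c,\bar\Gamma)$ is rotation invariant in $v^\perp$.

Let $\chi$ be an independent chi variable with $p_2-1$ degrees of freedom. Define the tensor $\mathcal G$ by its $p_2\times d$ unfolding
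$$vv^\top X+\chi\,\frac{\bar\Gamma}{\|\bar\Gamma\|}Z^\top+\bar PG .$$
Its slice at $v$ is
$$Y=\mathcal G[v]=\mathcal X[v]=\mu\,rf^\top+\nu U,\qquad\mu=\langle v,\lambda c+\Gamma\rangle .$$
By the choice of $L$ and $L^\circ$, the matrix $U$ is $v^\top G/\|v^\top G\|$ rearranged. It is therefore uniform among matrices of unit Frobenius norm orthogonal to $rf^\top$.

Given $\mathcal A$, the part of $\mathcal G$ on $v^\perp$ is standard Gaussian and independent of $(r,f,Y)$. By (A.3), $\mu^2/\sqrt{Tp_1}=B+o_p(1)$ and $\|\bar\Gamma\|-\chi=O_p(1)$. By (A.2), $\|L(L^\circ)^{-1}-I\|=O_p(n^{-1/2})$. The tensor norm of $G$ is $O_p(\sqrt n)$ by Lemma C.1. Consequently
$$\mathcal X=\mathcal G+\lambda\,r\otimes\bar c\otimes f+\mathcal R,\qquad\mathcal G=\mathcal G^*+\mu\,r\otimes v\otimes f+\mathcal R', \tag{C.2}$$
where $\|\mathcal R\|+\|\mathcal R'\|=O_p(1)$. Here $\mathcal G^*$ is obtained from $\mathcal G$ by replacing $Y$ with the rearranged $v^\top G$ plus an independent standard normal multiple of $rf^\top$. It is a standard Gaussian tensor independent of $(\mathcal A,r,f)$. In particular, Lemma A.2(2) gives
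$$\|Y\|=\sqrt{p_1}+\sqrt T+o_p(\sqrt n). \tag{C.3}$$

*Step 2: the reference tensor is uninformative.* Let $\mathcal F$ be generated by $\mathcal A$ and $\mathcal G$. Consider an $\mathcal F$-measurable family of at most $\exp(\log^3n)$ unit vectors. We claim that, with high probability, all their inner products with $r$, $\bar c$ or $f$, as appropriate, are $O(n^{-1/2}\log^2n)$.

We use the spherical tail bound. A vector of norm at most one, rotation invariant in a subspace of dimension of order $n$, has inner product above $n^{-1/2}\log^2n$ with a given unit vector with probability at most $2\exp(-c_4\log^4n)$.

For $\bar c$, note that $\langle\bar c,\bar\Gamma\rangle=\langle c,\Gamma\rangle-\langle c,v\rangle\langle\Gamma,v\rangle=O_p(1)$. Its component along $\bar\Gamma$ thus has length $O_p(n^{-1/2})$. Given $(\mathcal F,\bar\Gamma)$, the remaining component is rotation invariant in $\{v,\bar\Gamma\}^\perp$. A union bound proves the claim for $\bar c$.

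For $r$ and $f$, use $r^\top Yf=\mu$ to write the orthogonal decompositions
$$r=aYf+\xi_1,\qquad f=bY^\top r+\xi_2,\qquad a=\frac{\mu}{\|Yf\|^2},\quad b=\frac{\mu}{\|Y^\top r\|^2}.$$
Given $(\mathcal A,f)$, rotating $r$ and $Yf$ together while keeping $Y(I-ff^\top)$ fixed preserves the joint law. Hence, given $(\mathcal F,f)$, the vector $\xi_1$ is rotation invariant in $(Yf)^\perp$. The same holds for $\xi_2$ in $(Y^\top r)^\perp$, given $(\mathcal F,r)$.

We have $\|Yf\|^2=\mu^2+p_1+o_p(n)$ and $\|Y^\top r\|^2=\mu^2+T+o_p(n)$. By (C.3),
$$ab\|Y\|^2=1-\frac{(\sqrt{Tp_1}-\mu^2)^2}{(\mu^2+p_1)(\mu^2+T)}+o_p(1),$$
which is bounded away from one on $\{B\le1-\eta\}$. Therefore
$$r=\sum_{j\ge0}(ab)^j(YY^\top)^j(\xi_1+aY\xi_2).$$
For each $u$ in the family and each $j\le n$, apply the tail bound to $\xi_1$ and $\xi_2$ in the $\mathcal F$-measurable directions $(YY^\top)^ju$ and $Y^\top(YY^\top)^ju$. Since $|a|\|Y\|$ is bounded, the resulting bounds sum geometrically. The terms with $j>n$ are exponentially small. This proves the claim for $r$, and the proof for $f$ is symmetric.

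*Step 3: a spurious outlier.* The vector $w_1$ is a function of $Y$. Thus $\mathcal G[w_1]$ has a row of length $\|Y\|$ in the direction $v$, and independent standard Gaussian rows in the other $p_2-1$ directions.

Put $\mu_*^2=p_1+2\sqrt{Tp_1}$, so that $\|Y\|^2=\mu_*^2+T+o_p(n)$. Up to $o_p(\sqrt n)$, the norm of $\mathcal G[w_1]$ is distributed as that of a $p_2\times T$ Gaussian matrix with a spike of size $\mu_*$. Since $\lim p_2/p_1\le4$, we have $\lim\mu_*^2/\sqrt{Tp_2}>1$. Lemma A.2(2) gives
$$\|\mathcal G[w_1]\|^2=(\mu_*^2+T)(\mu_*^2+p_2)/\mu_*^2+o_p(n).$$
This exceeds both $(\sqrt{p_1}+\sqrt T)^2$ and $(\sqrt{p_2}+\sqrt T)^2$ by a positive multiple of $n$.

By (C.2) and Step 2, $\|\mathcal X[w_1]-\mathcal G[w_1]\|=o_p(\sqrt n)$. Let $\bar\sigma=\max(\sqrt{p_1},\sqrt{p_2})+\sqrt T$. By monotonicity in $m$, there is $\epsilon>0$ such that, with high probability,
$$\|\mathcal X[w_m]\|\ge\bar\sigma+3\epsilon\sqrt n\quad\text{for all }m\ge1. \tag{C.4}$$
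By Lemma C.1 and (C.2), there is a fixed integer $k$ such that, with high probability and in both modes,
$$\sup_{\|w\|=1}\sigma_{k+1}(\mathcal G[w])\le\bar\sigma+\epsilon\sqrt n,\qquad\|\mathcal G\|\le c_5\sqrt n. \tag{C.5}$$
The constants $\epsilon,k,c_5$ do not depend on $\eta$.

*Step 4: tracking the recursion.* Let $\mathcal U(w)$ and $\mathcal V(w)$ be the spans of the $k$ leading left and right singular vectors of $\mathcal G[w]$. Put $\mathcal N_1=\{w_1\}$. Let $\mathcal N_{m+1}$ be the union, over $w\in\mathcal N_m$, of $n^{-1}$-nets of the unit spheres of $\mathcal U(w)$. These sets are $\mathcal F$-measurable, and $|\mathcal N_m|\le(3n)^{km}$.

Put $\zeta=n^{-1/2}\log^3n$. By Step 2, with high probability the projections of $r,\bar c,f$ on all these subspaces with $m\le\log n$ have length at most $\zeta$. Also $|\langle r,w_1\rangle|\le\zeta$ and $\|\mathcal R\|\le\log n$.

Let $\delta_m$ be the distance from $w_m$ to $\mathcal N_m$, attained at $w$. Then $\delta_1=0$. Suppose that $\delta_m\le n^{-1/3}$. By (C.2),
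$$\mathcal X[w_m]=\mathcal G[w]+\Xi+a_m\,yf^\top,$$
where $y$ is $r$ or $\bar c$, and
$$\|\Xi\|\le c_5\sqrt n\,\delta_m+\log n,\qquad|a_m|\le\lambda(\delta_m+\zeta)=o(\sqrt n).$$

Let $(\sigma,w_{m+1},f')$ be the leading singular triple of $\mathcal X[w_m]$. Let $\delta'$ be the larger of the distances from $w_{m+1}$ to $\mathcal U(w)$ and from $f'$ to $\mathcal V(w)$. Then $|\langle y,w_{m+1}\rangle|$ and $|\langle f,f'\rangle|$ are at most $\zeta+\delta'$. Projecting the two singular vector equations onto $\mathcal U(w)^\perp$ and $\mathcal V(w)^\perp$ gives
$$\sigma\delta'\le\sigma_{k+1}(\mathcal G[w])\,\delta'+\|\Xi\|+|a_m|(\zeta+\delta').$$
By (C.4) and (C.5), $\epsilon\sqrt n\,\delta'\le\|\Xi\|+|a_m|\zeta$. Hence
$$\delta_{m+1}\le2\delta'+n^{-1}\le c_6(\delta_m+\zeta).$$
For a small enough $c_0$, induction gives $\delta_m\le n^{-1/3}$ for all $m\le c_0\log n$. For these $m$,
$$|\langle w_m,q_m\rangle|\le|\langle c,v\rangle|+\delta_m+\zeta=O_p(n^{-1/4}).$$
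This proves part 3. ∎

**Lemma C.1.** *For a standard Gaussian tensor $\mathcal T$ and fixed $k\ge1$, contraction in the column mode satisfies*
$$\sup_{\|w\|=1}\sigma_k(\mathcal T[w])\le\sqrt{p_1}+\sqrt T+\sqrt{p_2/k}+O_p(1).$$
*The same holds in the row mode with $p_1$ and $p_2$ exchanged.*

*Proof.* Let $\mathcal S$ be the set of matrices $U_1U_2^\top/k$, where $U_1,U_2$ have $k$ orthonormal columns. Then $\sigma_k(M)\le\sup_{A\in\mathcal S}\langle M,A\rangle\le\|M\|$. So $\mathcal S$ has Frobenius radius $k^{-1/2}$ and Gaussian width at most $\sqrt{p_1}+\sqrt T$.

Chevet's inequality (Gordon, 1985) bounds the expected supremum of a Gaussian bilinear form over two sets by the sum of each set's width times the other's radius. Apply it to $\mathcal S$ and the unit sphere. The supremum is 1-Lipschitz, so Gaussian concentration finishes the proof. ∎

## D Proof of Theorem 3.4 and Corollary 3.1: large projections

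Apply Lemma A.2 to the $p_2\times d$ matrix $X$, with $\gamma=0$. On $[-2,2]$, Stieltjes inversion gives $\nu_\theta(du)=\rho(du)/(1+\theta^2-\theta u)$. By the semicircle law and interlacing, the $K$-th normalized eigenvalue of $\hat M_2$ tends to $u_\kappa$. Hence $\hat A-\operatorname{diag}\{a(\theta_j,\kappa)\}\xrightarrow{p}0$ and $B\xrightarrow{p}B_\kappa$.

Theorem 3.1 gives the limit of $\tilde A$. After a scalar shift, $\tilde M_1/\omega$ has bounded norm and limiting spectral law $\rho$, whose mean is zero and variance one. Lemma A.2(2) now gives the limits of $z_j$. This proves Theorem 3.4.

For the corollary, the variational comparison in the proof of Theorem 3.2(2) shows that $a(\theta,\kappa)$ is nondecreasing in $\theta$. Thus $\theta a(\theta,\kappa)$ increases continuously from zero to infinity, and $\theta_\kappa$ is unique.

Write $u_\kappa=2\cos\phi$. Integration gives $\pi\kappa=\phi-\sin\phi\cos\phi$ and, for $\theta\le1$,
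$$\pi a(\theta,\kappa)=\phi+\frac{\sin\phi}{\theta}-\frac{1-\theta^2}{\theta^2}\arctan\frac{\theta\sin\phi}{1-\theta\cos\phi}.$$
So $\theta_\kappa<1$ is equivalent to positivity of
$$Q(\phi)=(\phi+\sin\phi)^2-\pi(\phi-\sin\phi\cos\phi).$$
We have $Q(0)=Q(\pi)=0$ and
$$Q'(\phi)=2(1+\cos\phi)\{\phi+\sin\phi-\pi(1-\cos\phi)\}.$$
The expression in braces starts at zero, first increases, and then decreases to $-\pi$. Hence $Q$ increases and then decreases, and it is positive on $(0,\pi)$. At $\phi=\pi/4$ and $\theta=0.82$, the formulas give $\theta a>0.309$ and $\sqrt\kappa<0.302$.

Part 1 follows from Theorem 3.4 and (C.1). Part 2 follows from Theorem 3.4, applied with and without a factor.

For part 3 we use the second moment argument of Montanari, Reichman and Zeitouni (2015). Each matrix is the Gram matrix of a $p\times q$ unfolding with $pq=N$. Its eigenvalue law does not depend on the singular vectors of the rank-one signal, so we may take them independent and uniform. Under the null, the likelihood ratio then has second moment
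$$\mathbb E\exp\{\lambda^2\langle u,u'\rangle\langle v,v'\rangle\}\le\mathbb E\exp(\theta gg')=(1-\theta^2)^{-1/2}.$$
Here $u',v'$ are independent copies of $u,v$, and $g,g'$ are independent standard normals. The inequality holds because the even moments of $\sqrt p\langle u,u'\rangle$ and $\sqrt q\langle v,v'\rangle$ are at most the Gaussian ones. The Cauchy–Schwarz inequality completes the proof. ∎

## E Proof of Theorem 3.5: correlated errors

All $o_p$ terms below are uniform in $m$. Put $J=T^{-1}\sum_tf_tE_t$. At even steps, $X_t$, $E_t$ and $J$ are transposed.

Let $m\ge1$, and suppose that $w=w_{m-1}$ is near $e$. Then $w_m$ is the leading eigenvector of
$$A_m=\frac{\sum_tX_tww^\top X_t^\top}{T\,w^\top\Sigma w}=N_m(w)+b_mq_mq_m^\top+q_mj_m^\top+j_mq_m^\top. \tag{E.1}$$
Here $N_m(w)$ is the same expression computed from the errors, and
$$b_m=\frac{\ell\langle q_{m-1},w\rangle^2}{w^\top\Sigma w}\{1+o_p(1)\},\qquad j_m=\frac{\sqrt\ell\,\langle q_{m-1},w\rangle}{w^\top\Sigma w}\,Jw .$$
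By Assumption C.2, on $\|w-e\|\le1/2$ the map $N_m$ is within $o_p(1)$ of $\Sigma$ and has Lipschitz constant $o_p(1)$.

The matrix $A_0=\hat M_2/(Tp)$ has the same decomposition. In that case $N_0=\Sigma+o_p(1)$ depends only on the errors, $hb_0\xrightarrow{p}\vartheta$ and $\|j_0\|=o_p(p^{-1/2})$.

*Step 1: the errors alone.* Let $w_m^0$ be the iterates computed from the errors, signed so that $\langle w_m^0,e\rangle\ge0$. The eigenvalue gap of $\Sigma$ and the Davis–Kahan theorem give
$$\|w_m^0-e\|=o_p(1),\qquad\|w_{m+2}^0-w_m^0\|\le o_p(1)\,\|w_{m+1}^0-w_{m-1}^0\|.$$
Thus $\sum_m\|w_{m+2}^0-w_m^0\|=o_p(1)$.

Given the errors, $\mathbb E\langle q_m,u\rangle^2=\|u\|^2/p$ and $\mathbb E(u^\top Jv)^2=O_p(1/T)\|u\|^2\|v\|^2$ for all $u,v$. Summing over the increments of $w_m^0$ gives
$$\sqrt p\,\langle q_m,w_m^0\rangle=g_m+o_p(1),\qquad w_m^{0\top}Jw_{m-1}^0=O_p(T^{-1/2})=o_p(p^{-1/2}). \tag{E.2}$$

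*Step 2: a subcritical step.* Fix $\eta>0$, and restrict to the event $|g_0|,|g_1|\le1/\eta$. We claim that the following holds for some $c_7$ depending on $\eta$. Suppose that $hb_m\le1-\eta$ and, if $m\ge1$, that $\|w_{m-1}-w_{m-1}^0\|\le c_7p^{-1/2}$. Then
$$\|w_m-w_m^0\|\le c_7p^{-1/2},\qquad hb_{m+1}=\frac{\vartheta g_m^2}{s(1-hb_m)^2}+o_p(1). \tag{E.3}$$

To prove it, write $q=q_m$ and $b=b_m$. We have $\|j_m\|=o_p(1)$, so $A_m=\Sigma+bqq^\top+o_p(1)$. For fixed $z>s$, $q^\top(z-\Sigma)^{-1}q\le h+o_p(1)$. Since $hb\le1-\eta$, it follows that $\lambda_1(A_m)=s+o_p(1)$.

Write $w_m=\alpha w_m^0+y$, with $y\perp w_m^0$ and $\alpha\ge0$. Project the eigenvalue equation for (E.1) onto $(w_m^0)^\perp$. Replacing $N_m(w_{m-1})$ by $N_m(w_{m-1}^0)$ costs $o_p(p^{-1/2})$. By (E.2), the two terms containing $j_m$ cost $o_p(p^{-1/2}+\|y\|)$.

On $(w_m^0)^\perp$, the inverse of $\lambda_1(A_m)I-N_m(w_{m-1}^0)$ is $S+o_p(1)$, where $S$ is the inverse of $sI-\Sigma$ on $e^\perp$. Also $q^\top Sq\xrightarrow{p}h$. Therefore
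$$y=b\langle q,w_m\rangle Sq+o_p(p^{-1/2}+\|y\|),$$
$$(1-hb)\langle q,w_m\rangle=\alpha\langle q,w_m^0\rangle+o_p(p^{-1/2}+\|y\|).$$
These relations bound $\sqrt p\,\|y\|$ by a constant that depends on $\eta$ but not on $c_7$, which enters only the $o_p$ terms. We may thus choose $c_7$ to obtain the first part of (E.3). They also give $\sqrt p\langle q,w_m\rangle=g_m/(1-hb)+o_p(1)$, and hence the second part. In particular, $\varrho_m=O_p(1/p)$.

*Step 3: a supercritical step.* Suppose that step $m-1$ was covered by Step 2 and that $hb_m\ge1+\eta$. Then $b_m$ is bounded and $A_m=\Sigma+b_mq_mq_m^\top+o_p(1)$. For a fixed $z>s$ close enough to $s$, with high probability $b_mq_m^\top(z-\Sigma)^{-1}q_m>1$. Hence $\lambda_1(A_m)\ge z-o_p(1)$, and so $b_m\varrho_m\ge z-s-o_p(1)$. Thus $\varrho_m$ is bounded away from zero.

Uniformly over unit $w$,
$$T^{-1}\sum_tX_tww^\top X_t^\top=\ell\langle c,w\rangle^2rr^\top+o_p(\ell),$$
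and likewise for the transposed data. By the Davis–Kahan theorem and induction, all later overlaps are $1-o_p(1)$.

*Step 4: conclusion.* The pair $(g_0,g_1)$ converges in total variation to two independent standard normals. The probability that some $t_m$ equals one is zero. For fixed $M$, Steps 2 and 3 with $\eta\downarrow0$ therefore prove the assertions on $\{\tau\le M\}$. The limiting probability of $\{M<\tau<\infty\}$ tends to zero as $M\to\infty$.

It remains to treat $\tau=\infty$. Let $\mathcal D$ be the set of pairs $(g_0^2,g_1^2)$ for which this occurs. Decreasing either coordinate keeps a pair in $\mathcal D$, so the boundary of $\mathcal D$ has measure zero. Outside an event whose limiting probability vanishes as $\delta\downarrow0$, we may thus assume $(g_0^2+\delta,g_1^2+\delta)\in\mathcal D$.

Let $\bar t_m$ be the solution of (3.2) for this larger pair. Since $\bar t_{m+1}<1$, we have $\bar t_m\le1-\sqrt{\vartheta\delta/s}$ for all $m$. The slack $\vartheta\delta/s$ absorbs the uniform error in (E.3). By induction, $hb_m\le\bar t_m$ for all $m\ge1$. Step 2 then applies at every step, and $\sup_m\varrho_m\xrightarrow{p}0$.

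Finally, consider the diagonal $g_0^2=g_1^2=u$. Each $t_m$ with $m\ge1$ is continuous and strictly increasing in $u$ where it is defined, and it vanishes at $u=0$. Also $t_{m+1}\to\infty$ as $t_m\uparrow1$. The solutions $u_m$ of $t_m=1$ therefore satisfy $u_1>u_2>\cdots$.

We have $\tau=1$ for $u>u_1$ and $\tau=m+1$ for $u_{m+1}<u<u_m$. These conditions persist in a neighbourhood off the diagonal. Moreover, $\tau=\infty$ whenever $g_0^2,g_1^2\le s(1-\vartheta)^2$, because then $t_m\le\vartheta$ for all $m$. Every value in $\{1,2,\dots,\infty\}$ thus has positive limiting probability. ∎
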